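# Guaranteed Model Selection for Topic Models with Far More Topics than Words

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral model selection for Latent Dirichlet Allocation (LDA) reads the number of topics off the rank of a co-occurrence matrix, so it cannot count past the vocabulary size $V$. We determine, up to logarithmic factors, how many topics can be counted by any method. Suppose the topics are drawn from a symmetric Dirichlet prior of total concentration $\beta_0$, with $\mathrm{polylog}\,V\le\beta_0\le V/\mathrm{polylog}\,V$, and each document has $L\ge2$ words. The answer is $V^L/\beta_0$. Below this threshold, all topics of proportion at least $\epsilon$ can be counted and learned from $\tilde O(\beta_0^L/\epsilon^2)$ documents, whatever the proportions are. Above it, an extra topic of inverse-polynomial proportion is invisible even in an infinite corpus. In particular, word pairs alone resolve nearly $V^2/\beta_0$ topics. The threshold exceeds the parameter-counting limit for identifiability by a factor of about $V/\beta_0$, although every topic gives positive probability to every word.

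## 1 Introduction

Anyone who fits Latent Dirichlet Allocation (Blei et al., 2003) must choose the number of topics $K$. Gutiérrez (2013) proposed to make this choice by treating the word-topic matrix $\Phi$ as a Dirichlet random matrix. Such a matrix should be well conditioned, so $K$ should be visible in the second moment of the data. The guarantee can then be stated in terms of known quantities, namely the vocabulary size $V$ and the concentration $\beta_0$ of the topic prior. That approach takes $K=V$ as its worst case, since a $V\times V$ matrix has no larger rank.

In this paper we ask how far the randomness of the topics can be pushed. Write $w_1,\dots,w_K$ for the expected topic proportions, and call topic $k$ *$\epsilon$-relevant* if $w_k\ge\epsilon$. Very light topics should count for little, so we measure the size of a model by
$$K_\epsilon=\sum_k\min\{1,(w_k/\epsilon)^2\}\le\min\{K,1/\epsilon\}.$$

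**Theorem 1.1.** *Fix the document length $L\ge2$ and the document concentration $\alpha_0>0$. There is a constant $C$ with the following property. Let $\epsilon,\delta\in(0,1)$ and $\Lambda\ge2+\ln(VK/(\epsilon\delta))$, and suppose that*
$$\Lambda^C\le\beta_0\le\frac V{\Lambda^C},\qquad K_\epsilon\le\frac{V^L}{\beta_0\Lambda^C},\qquad N\ge\frac{\Lambda^C\beta_0^L}{\epsilon^2}.$$
*Given $N$ documents and $\alpha_0,\beta_0,\epsilon,\Lambda$, the procedure of Section 4 returns, with probability at least $1-\delta$, a number $\hat K$ with*
$$\#\{k:w_k\ge\epsilon\}\le\hat K\le\#\{k:w_k\ge\epsilon/2\}.$$
*It also returns estimates of $\hat K$ distinct topics, including all $\epsilon$-relevant ones, with $\|\hat\phi_k-\phi_k\|_1\le1/\Lambda$ and $|\hat w_k/w_k-1|\le1/\Lambda$.*

Thus $\hat K=K$ when every topic is $\epsilon$-relevant. The bound on the number of topics cannot be improved beyond logarithmic factors:

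**Theorem 1.2.** *Fix $L\ge2$. There is a constant $C$ with the following property. Let $V\ge3$, $1\le\beta_0\le V$,*
$$K\ge\frac{CV^L(\ln V)^{L+1}}{\beta_0},\qquad 0<\epsilon\le(KV)^{-C}.$$
*Consider the $K$-topic model with equal proportions and the $(K+1)$-topic model with proportions $(\frac{1-\epsilon}K,\dots,\frac{1-\epsilon}K,\epsilon)$, both with the same $\alpha_0$. For every $N$, their laws on corpora of $N$ documents are within total variation distance $1/V$.*

For example, let $\beta_0=V^b$ with $0<b<1$, and $K=V^r$. If $r<L-b$, polynomially many documents count the topics at every inverse-polynomial relevance level. If $r>L-b$, there is an inverse-polynomial level at which no number of documents does.

### 1.1 Limitations of earlier approaches

Nonparametric Bayesian models (Teh et al., 2006) allow any number of topics, but allowing them does not guarantee a correct count. The spectral estimators of Gutiérrez (2013) and Cheng et al. (2015) use the rank of the second moment of Anandkumar et al. (2012). The estimator of Bing et al. (2018) uses anchor words. All three need $K\le V$.

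Tensor methods go further. For random or smoothed components, moments of order $L$ can be decomposed at ranks up to about $V^{L/2}$ (Bhaskara et al., 2014, 2019; Ge & Ma, 2015). Wein (2023) gives evidence that this is the limit of polynomial time for random sign vectors. With more time, recent work approaches rank $V^{L-1}$ for such vectors (arXiv:2612.07768). This is the order at which the parameters outnumber the moments, so it is the limit of any argument based on generic identifiability. Theorem 1.1 holds well beyond it. Many parameter values then fit the moments exactly, and the prior decides among them.

Sparsity has also been used. Anandkumar et al. (2013) identify $O(V^{L/2})$ exactly sparse topics from exact moments, in a persistent-topic model that permits general correlations. Supports can be recovered as cliques of a co-occurrence graph (Behrisch & Taraz, 2006), but for supports of size $\beta_0$ this graph fills up once $K$ passes about $(V/\beta_0)^2$. At our threshold for $L=2$, a typical word pair is shared by about $\beta_0$ topics, up to logarithms.

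Our procedure borrows three ideas. Fourth moments reveal the atoms of a sparsely used dictionary (Barak et al., 2015). Thresholding decodes sparse combinations (Maleki, 2009; Arora et al., 2015). Fresh randomness decouples the rounds of an iteration (Gross, 2011). Here the fresh randomness comes from unused *words*. Each new pair of words supplies one sparse combination of the topics, so there are fewer than $V$ combinations for $K\gg V$ atoms, and the atoms may have very different weights.

### 1.2 Outline

Section 2 describes the model and fixes the parameters. Section 3 proves singular value bounds for tensor products of blocks of a Dirichlet matrix. Section 4 gives the procedure and proves both theorems.

### 1.3 Notation

$\|\cdot\|$ is the Euclidean or operator norm, and $M_{S,S'}$ is a submatrix. The symbol $\circ$ denotes the entrywise product, $(a)_j$ is the rising factorial, and $x_\pm=\max\{\pm x,0\}$. We put $d=L-1$ and $\beta=\beta_0/V$. Constants may depend on $L$ and $\alpha_0$.

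## 2 Background

### 2.1 Latent Dirichlet Allocation

The proportions $w$ are fixed and unknown. The corpus is generated as follows.

1. The columns $\phi_1,\dots,\phi_K$ of $\Phi$ are drawn independently from $\mathrm{Dir}(\beta,\dots,\beta)$ on $V$ words.
2. Each document draws $\mathbf h\sim\mathrm{Dir}(\alpha_0w)$ and then $L$ independent words from $\Phi\mathbf h$.

All probabilities refer to both steps. We often write $\phi_k(v)=\gamma_{kv}/\sum_{v'}\gamma_{kv'}$ with independent $\gamma_{kv}\sim\mathrm{Gamma}(\beta,1)$. The sum is independent of $\phi_k$. For $\beta\le1$ we have $\mathbf E(\beta_0\phi_k(v))^j\le j!$, and hence
$$\mathbf P(\beta_0\phi_k(v)>x)\le2e^{-x/2}.\tag{1}$$

### 2.2 Moments of the model

Let $M=\sum_kw_k\phi_k^{\otimes L}$. For a partition $\pi$ of $\{1,\dots,L\}$, let $P_\pi$ be the law, given $\Phi$, of an $L$-tuple of words whose parts come from independent documents.

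**Fact 2.1** (Do et al., 2025, Theorem 1). *Given $\Phi$, the law of a document depends only on $M$ and $\alpha_0$. Conversely, $M=\sum_\pi c_\pi P_\pi$, where*
$$c_\pi=\frac{(-1)^{|\pi|-1}(|\pi|-1)!}{(L-1)!\,\alpha_0}\prod_{B\in\pi}(\alpha_0)_{|B|}.$$

For each $\pi$ we form a Poisson$(N_0)$ number of tuples with law $P_\pi$, using separate documents throughout. Let $\hat P_\pi$ be their histogram divided by $N_0$, and let $\hat M=\sum_\pi c_\pi\hat P_\pi$. This uses $O(N_0)$ documents, except with probability $e^{-\Omega(N_0)}$. Given $\Phi$, the entries of $\hat M$ are independent. The law of the entry $(v_1,\dots,v_L)$ depends only on rows $v_1,\dots,v_L$ of $\Phi$.

### 2.3 Assumptions

Until Section 4.3 we assume the hypotheses of Theorem 1.1. Put
$$\ell=C_0\Lambda,\qquad\eta=\ell^{-C_1},\qquad\zeta=\eta^{12},\qquad p=5\beta\ell,\qquad R=\zeta^2/p,$$
$$n=\lfloor\eta^{10}V\rfloor,\qquad s=2\beta n,\qquad m=\lceil\eta^{-7}n\rceil,\qquad N_0=\eta^{-10L-20}\beta_0^L/\epsilon^2.$$
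We take $C_0$, then $C_1$, then $C$ sufficiently large. The hypotheses then supply enough documents and give
$$\beta\le\eta^{30},\qquad\beta_0\ge\eta^{-41},\qquad s\ge\eta^{10}\beta_0,\qquad\beta K_\epsilon\le\eta^{30}n^d.\tag{2}$$

We use three conventions.

- We write $x\lesssim y$, or $x=\tilde O(y)$, if $|x|\le\ell^cy$ for a constant $c$ independent of $C_0$ and $C_1$. Any fixed positive power of $\eta$ therefore absorbs the hidden factor.
- Words $2i-1$ and $2i$ form *pair $i$*, and we reveal the pairs in order. The $\sigma$-field $\mathcal F_i$ contains the first $2i$ rows of $\Phi$, the entries of $\hat M$ indexed by those words, and the auxiliary randomness used so far. At pair $i$, *the past* means $\mathcal F_{i-1}$. By Section 2.2, the revealed entries of $\hat M$ carry no additional information about later rows.
- An event is *negligible* if its probability is at most $(VK/\epsilon)^ce^{-\ell}$, with $c$ as above. We exclude $(VK/\epsilon)^{O(1)}$ such events and call their occurrence a *failure*. Their total probability is at most $\delta$. Statements conditional on the past assume that no failure has occurred, and terms of adapted sums are set to zero after a failure.

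## 3 Singular Value Bounds

### 3.1 General bounds for random matrices

We use three known inequalities. The first is a case of the matrix Freedman inequality (Tropp, 2011).

**Fact 3.1.** *Let $X_i$ be adapted positive semidefinite $D\times D$ matrices with $\|X_i\|\le B$ and $\sum_i\mathbf E[X_i|\mathcal F_{i-1}]\preceq\mu I$. Then*
$$\mathbf P\Big(\Big\|\sum_i\big(X_i-\mathbf E[X_i|\mathcal F_{i-1}]\big)\Big\|\ge x\Big)\le2D\exp\Big(-\frac{x^2}{2B(\mu+x)}\Big).$$
*In particular, $\|\sum_iX_i\|\le2\mu+4B\ell$ except with probability $2De^{-\ell}$.*

**Fact 3.2.** *Let $G$ be a $K\times K$ matrix with zero diagonal whose rows and columns have norm at most $r$. Let $S$ contain each index independently with probability $p$. Outside a negligible event,*
$$\|G_{S,S}\|+\max_j\|G_{j,S}\|\lesssim p\|G\|+\sqrt p\,r+\max_{j,k}|G_{jk}|.$$

The bound on the first term is the random principal submatrix theorem of Tropp (2008), applied with moment $\ell$ to the Hermitian and skew-Hermitian parts of $G$. The bound on the second is Fact 3.1 with $D=1$.

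**Fact 3.3** (Boucheron et al., 2013, Chapters 3 and 6). *Let $\sigma$ be a uniform sign vector, and let $\sigma^{(k)}$ be $\sigma$ with coordinate $k$ flipped. Suppose $\sum_k(f(\sigma)-f(\sigma^{(k)}))^2\le B^2$ for all $\sigma$. Then $\operatorname{Var}f\le B^2$ and $\mathbf P(|f-\mathbf Ef|>x)\le2e^{-x^2/(2B^2)}$.*

### 3.2 Bounds for Dirichlet random matrices

For $i\le(1-\eta)V/2$, define the contrast
$$\xi^\circ_{ik}=\beta_0\big(\phi_k(2i)-\phi_k(2i-1)\big).$$
Set $\xi_{ik}=\xi^\circ_{ik}$ if $\beta_0\max\{\phi_k(2i),\phi_k(2i-1)\}\in(e^{-\ell},3\ell]$, and $\xi_{ik}=0$ otherwise. A *block* is a set of $n$ consecutive pairs.

**Lemma 3.4.** *Given the past, the following hold.*

*(a) The coordinates of $\xi_i\in\mathbf R^K$ are independent and symmetric, with $\mathbf E\xi_{ik}^2=2\beta(1+O(\zeta))$ and $\mathbf E\xi_{ik}^4=12\beta(1+O(\zeta))$.*

*(b) It is negligible that $\beta_0\phi_k(v)>3\ell$ for some $k$ and some word $v$ of pair $i$.*

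*(c) There is a random set $S_i\supseteq\operatorname{supp}\xi_i$ containing each $k$ independently with probability $p$. Given $S_i$ and $(|\xi_{ik}|)_k$, the signs of the $\xi_{ik}$ are independent and uniform.*

*Moreover, outside a negligible event, every block $I$ satisfies, for all $j\ne k$,*
$$\sum_{i\in I}\xi_{ik}^2=s(1+O(\zeta)),\quad\#\{i\in I:k\in S_i\}\le3pn,\quad\#\{i\in I:j,k\in S_i\}\lesssim\eta^{30}s.\tag{3}$$

*Proof.* There are $V'\ge\eta V$ unrevealed words. Put $\beta'=\beta V'\ge\eta^{-40}$. By the Chernoff bound for Gamma variables, we may exclude the event that the unrevealed mass of some topic is not $(V'/V)(1+O(\zeta))$.

Given the past, the normalized remainders of the topics are independent symmetric Dirichlet vectors. Hence
$$\xi^\circ_{ik}=(1+O(\zeta))\,\beta'(\gamma-\gamma')/T.$$
Here $\gamma,\gamma'$ are two terms of a sum $T$ of $V'$ independent $\mathrm{Gamma}(\beta,1)$ variables, and the prefactor is determined by the past. The second and fourth moments of $(\gamma-\gamma')/T$ are $2\beta/(\beta')_2$ and $12\beta(1+\beta)/(\beta')_4$. Applying (1) to the remainder gives (b). Truncation changes the moments by at most $V^{O(1)}e^{-\ell}$, which gives (a).

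For $x<1$ we have $\mathbf P(\gamma>x)\le2\beta(1+\ln(1/x))$. Since $T\ge\beta'/2$ except with probability $e^{-\ell}$, it follows that $\mathbf P(\xi_{ik}\ne0)\le p$. Enlarging the support with independent coins gives (c). Finally, (3) follows from Fact 3.1 and (2). ∎

A *frame* is a sequence $(I_1,\dots,I_d)$ of consecutive blocks. The *signature* of topic $k$ on this frame is
$$q_k=\bigotimes_{t=1}^ds^{-1/2}(\xi_{ik})_{i\in I_t}\in\mathbf R^{n^d}.$$
By (3), $\|q_k\|=1+O(\zeta)$ and $|\langle q_j,q_k\rangle|\le\zeta$ for $j\ne k$.

We need to bound both signatures and the errors made in estimating them. Call an adapted sequence $a_i\in\mathbf R^K$, set to zero on failure, *admissible* if
$$\operatorname{supp}a_i\subseteq S_i,\qquad\|a_i\|_\infty\lesssim1,\qquad\|\mathbf E[a_ia_i^T|\mathcal F_{i-1}]\|\lesssim p.$$
The sequence $\xi_i$ is admissible. Multiplying the coordinates by bounded factors determined by the past preserves admissibility.

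**Theorem 3.5.** *Let $a_i$ be admissible on a frame, and let $\omega\in[0,1]^K$ be determined before the frame begins, with $\|\omega\|^2=O(K_\epsilon)$. Let $W$ have columns*
$$W_k=\omega_k\bigotimes_{t=1}^ds^{-1/2}(a_{ik})_{i\in I_t}.$$
*Outside a negligible event, $\|W_k\|\lesssim1$ and $\|W\|^2\lesssim\eta^6R$. If $W'$ is another such matrix on the same frame, then $|\langle W_j,W'_k\rangle|\lesssim\eta^{30}$ for $j\ne k$.*

*Proof.* The statements about columns follow from (3). Let $G_t$ be the Gram matrix formed with only the first $t$ tensor factors. Then $G_0=\omega\omega^T$ and
$$G_t=s^{-1}\sum_{i\in I_t}\operatorname{diag}(a_i)\,G_{t-1}\operatorname{diag}(a_i).$$
The matrix $G_{t-1}$ is determined before $I_t$ begins, and its diagonal entries are $\lesssim1$. Apply Fact 3.1 to the outer products of the underlying columns with indices in $S_i$. This gives $\|(G_{t-1})_{S_i,S_i}\|\lesssim p\|G_{t-1}\|+1$. Including the factor $s^{-1}$, each term of the sum therefore has norm $\lesssim\|G_{t-1}\|/n+1$.

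By the Schur product theorem, the conditional mean of each term is at most $\tilde O(p/s)\operatorname{diag}(G_{t-1})$. The $n$ means thus sum to $\tilde O(1)$ in norm. Fact 3.1 gives $\|G_t\|\lesssim1+\|G_{t-1}\|/n$. By (2),
$$\|W\|^2\lesssim1+K_\epsilon/n^d\lesssim\eta^{30}/p=\eta^6R.\qquad∎$$

### 3.3 A sample concentration lemma

Fix a frame and a later pair $i$. In each of the $L$ modes of $\beta_0^Ls^{-d/2}\hat M$, take the even-minus-odd difference within pairs. Use the pairs of $I_t$ in mode $t\le d$, and pair $i$ in the last mode. The result is an observable vector $y_i\in\mathbf R^{n^d}$, the *slice* at $i$.

**Lemma 3.6.** *Outside an event that is negligible given the past,*
$$y_i=\sum_kw_k\xi_{ik}q_k+z_i,\qquad\|z_i\|\le\zeta\epsilon.$$

*Proof.* A vector of independent Poisson counts with total mean $\mu$ lies within $\tilde O(\sqrt\mu+1)$ of its mean, outside a negligible event. To see this, condition on the total count $\mu'$, which is $\mu+\tilde O(\sqrt\mu+1)$. The expected distance from the conditional mean is at most $\sqrt{\mu'}$, and the bounded differences inequality applies.

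By Lemma 3.4(b), the histogram cells whose last word lies in pair $i$ have total mean $\lesssim N_0/\beta_0$. The sampling error in $y_i$ is therefore
$$\lesssim\beta_0^Ls^{-d/2}(N_0\beta_0)^{-1/2}\le\eta^{15}\epsilon.$$
Replacing $\xi^\circ$ by $\xi$ adds at most $L(3\ell)^dV^{d/2}e^{-\ell}$. This is below $\zeta\epsilon/2$, because $\ell$ and $1/\zeta$ are at most $V$ and $C_0$ is large. ∎

## 4 Applications

### 4.1 Topic number estimation

We find the topics in decreasing order of proportion. At each level we subtract the topics already found from some new slices, and search the remainder. We then re-estimate all signatures on unused words, which keeps errors from accumulating.

The procedure stores a list of unit vectors on a frame. In the analysis we label them by distinct topics, writing $U=(u_k)_{k\in A}$. The list and its labels are determined by the past. Put
$$\lambda_k=w_k\langle u_k,q_k\rangle,\quad h_k=w_kq_k-\lambda_ku_k\quad(k\in A),\qquad h_k=w_kq_k\quad(k\notin A),$$
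and $H=(h_k)_{k\le K}$. Note that $\langle u_k,h_k\rangle=0$ for $k\in A$.

**Definition 4.1.** The list is a *$(\theta,\kappa)$-dictionary*, for $\theta\in[\epsilon/2,1]$ and $\kappa\in[\zeta,\sqrt\eta]$, if:

1. $w_k\ge\theta/2$ and $\|h_k\|\le\theta/4$ for $k\in A$, and $w_k\le\theta$ for $k\notin A$;
2. $\|U\|^2\le R$ and $\|H\|^2\le R\theta^2$;
3. $|\langle u_j,u_k\rangle|\le\kappa$ and $|\langle u_j,h_k\rangle|\le\kappa\theta$ for $j\ne k$.

Condition 1 implies $|\lambda_k|\ge w_k/2$ on $A$, and $\|h_k\|\le2\theta$ for all $k$.

#### 4.1.1 Decoding a slice

Let $\chi_t$ be the odd function with derivative $\min\{1,(2-|x|/t)_+\}$, and let $\psi_t(x)=x-\chi_t(x)$. Then $\psi_t$ is $1$-Lipschitz and vanishes on $[-t,t]$. Its derivative is $1/t$-Lipschitz, and $|\chi_t|\le3t/2$.

Set $\tau=\sqrt\kappa\,\theta$. Choose $r_*$ so that $t_0=2^{r_*}\tau\in[6\ell,12\ell]$, and let $t_r=2^{-r}t_0$. To *decode* $y_i$, start from $x^{(0)}=0$ and compute, coordinatewise,
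$$x^{(r)}=\psi_{t_r}\big(x^{(r-1)}+U^T(y_i-Ux^{(r-1)})\big),\qquad r=1,\dots,r_*.$$
Call the output $x_i$. Its error is $e_i=x_i-\lambda\circ\xi_i$ on $A$, extended by zero.

**Lemma 4.2.** *For a $(\theta,\kappa)$-dictionary, the sequence $e_i/\tau$ is admissible. Moreover, for each unit vector $u$ determined by the past,*
$$\Big|\langle u,y_i-Ux_i\rangle-\sum_k\langle u,h_k\rangle\xi_{ik}\Big|\lesssim\tau\tag{4}$$
*outside an event that is negligible given the past.*

*Proof.* Drop the index $i$. Put $G=U^TU-I$ and $J=U^TH\operatorname{diag}|\xi|$, padded with zeros to size $K\times K$. Both $G$ and $U^TH/\theta$ have zero diagonal, norm $O(R)$, rows and columns of norm $O(\sqrt R)$, and entries at most $\kappa$. Since $pR=\zeta^2$, Fact 3.2 gives
$$\|G_{S,S}\|+\max_j\|G_{j,S}\|\lesssim\kappa,\qquad\|J_{S,S}\|+\max_j\|J_{j,S}\|\lesssim\kappa\theta.\tag{5}$$
Condition on such an $S$ and on $|\xi|$. The signs $\sigma\in\{\pm1\}^S$ remain uniform.

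*An ideal iteration.* First delete the noise $z$ and force all coordinates outside $S$ to zero. The errors of this iteration satisfy $e^{(0)}=-\lambda\circ\xi$ and
$$f^{(r)}=J\sigma-Ge^{(r-1)},\qquad e_j^{(r)}=f_j^{(r)}-\chi_{t_r}\big(\lambda_j\xi_j+f_j^{(r)}\big)\quad(j\in S\cap A).$$
These are odd functions of $\sigma$, so they have mean zero.

For a vector function $f$, let $\nabla f(\sigma)$ be the matrix with columns $f(\sigma)-f(\sigma^{(k)})$, $k\in S$. We claim that
$$\|\nabla e^{(r)}(\sigma)\|\le6t_r\quad\text{for all }\sigma.\tag{6}$$
This holds for $r=0$. If it holds for $r-1$, then (5) and $t_r\ge\sqrt\kappa\,\theta$ give
$$\|\nabla f_S^{(r)}\|\le t_r/\ell,\qquad\max_j\|\nabla f_j^{(r)}\|\le t_r/\ell.\tag{7}$$
By Taylor's formula,
$$\nabla e^{(r)}=\operatorname{diag}\big(\psi'_{t_r}(\lambda_j\xi_j+f_j^{(r)})\big)\nabla f^{(r)}_S+E.$$
For $j\ne k$, flipping $\sigma_k$ leaves $\xi_j$ unchanged, so $|E_{jk}|\le(\nabla f^{(r)})_{jk}^2/(2t_r)$. By (7), the absolute row and column sums of this off-diagonal part are at most $t_r/\ell^2$, and so is its norm. On the diagonal, boundedness of $\chi_{t_r}$ gives $|E_{jj}|\le4t_r$. This proves (6).

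Now apply Fact 3.3. By (7), outside a negligible event, $|f_j^{(r)}|\le t_r/2$ for all $j$ and $r$. By (6), for each fixed vector $c$,
$$\mathbf E_\sigma\langle c,e^{(r_*)}\rangle^2\le36\tau^2\|c_S\|^2,\qquad\mathbf P_\sigma\big(|\langle c,e^{(r_*)}\rangle|>\ell\tau\|c_S\|\big)\le2e^{-\ell}.\tag{8}$$

*The actual iteration.* We show by induction that it is supported on $S$ and differs from the ideal one by a vector $\Delta^{(r)}$ of norm at most $\tau$. For $j\in A\setminus S$, the argument of $\psi_{t_r}$ is
$$f_j^{(r)}-G_{j,S}\Delta^{(r-1)}+\langle u_j,z\rangle.$$
By (5) and Lemma 3.6 this is at most $t_r$ in absolute value, so the output is zero. On $S$ we have $\|U_{S\cap A}\|\le2$, and so
$$\|\Delta^{(r)}\|\le\|G_{S,S}\|\,\tau+2\|z\|\le\tau.$$

Thus $e=e^{(r_*)}+\Delta^{(r_*)}$. Admissibility follows from (8), using coordinate vectors for the entrywise bound and $\mathbf E\|c_S\|^2=p\|c\|^2$ for the second moment. Finally, $y-Ux=H\xi-Ue+z$, so (8) with $c=U^Tu$ gives (4). ∎

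#### 4.1.2 Refreshing the dictionary

To *refresh*, take the next unused frame $(I'_1,\dots,I'_d)$ and decode the slice at each of its pairs, using the current dictionary and its frame. Replace $u_k$ by the normalization of $\bigotimes_t(x_{ik})_{i\in I'_t}$, and move to the new frame. An empty list stays empty.

**Lemma 4.3.** *Outside a negligible event, refreshing a $(\theta,\kappa)$-dictionary gives a $(\theta,\zeta)$-dictionary with the same labels and with*
$$\|U\|^2\le\eta R,\qquad\|H\|^2\le\eta R\theta^2,\qquad\max_{k\in A}\|h_k\|\lesssim\sqrt\kappa\,\theta.$$
*The same holds for the empty list with $\theta=1$.*

*Proof.* Let $q_k$ be the signatures on the new frame, and keep the old coefficients $\lambda_k$. The new $u_k$ is a multiple of
$$\tilde u_k=\bigotimes_ts^{-1/2}\big(\xi_{ik}+e_{ik}/\lambda_k\big)_{i\in I'_t}.$$
Put $g_k=w_k(q_k-\tilde u_k)$ for $k\in A$, and expand the tensor products. Each term of $g_k$ contains an error factor, which absorbs $w_k$ because $w_k/|\lambda_k|\le2$. Also $\tau/|\lambda_k|\le1$.

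By Lemma 4.2, the matrices $(\tilde u_k)$ and $(g_k/\tau)$ are therefore sums of at most $2^d$ matrices covered by Theorem 3.5. Here $\omega=\mathbf 1_A$, and $|A|\le16K_\epsilon$. The theorem also covers $(w_kq_k/\theta)_{k\notin A}$, because $\sum_{k\notin A}(w_k/\theta)^2\le4K_\epsilon$.

In particular $\|g_k\|\lesssim\tau$, so $\|\tilde u_k\|\in[1/2,2]$. For $k\in A$ the new residual is $h_k=g_k-\langle u_k,g_k\rangle u_k$, so $\|h_k\|\lesssim\tau$. Theorem 3.5 now bounds $\|U\|^2$ and $\|H/\theta\|^2$ by $\tilde O(\eta^6R)$. It bounds $|\langle u_j,u_k\rangle|$ and $|\langle u_j,h_k\rangle|/\theta$, for $j\ne k$, by $\tilde O(\eta^{30})$. These imply all the claims. ∎

#### 4.1.3 Searching for new topics

Take a $\zeta$-net of the unit vectors of $\mathbf R^n$ with at most $3pn$ nonzero entries. Let $\mathcal N$ be the set of $d$-fold tensor products of net points. The usual volume bound allows $\ln|\mathcal N|\lesssim\beta n$. By (3), each $\bar q_k=q_k/\|q_k\|$ is within $d\zeta$ of $\mathcal N$.

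To *search* at level $\theta$, do the following.

1. Decode the slices at the next $m$ unused pairs. For $u\in\mathcal N$ compute
$$F(u)=\frac1{12\beta m}\sum_i\rho\Big(\frac{\langle u,y_i-Ux_i\rangle}\theta\Big),\qquad\rho(x)=\min\{(|x|-\eta^3)_+,\,6\ell\}^4.$$
2. Accept $u$ if $F(u)\ge1-5\eta^2$. Select a maximal family of accepted vectors whose pairwise inner products are at most $1/2$ in absolute value.
3. Move each selected vector by at most $4\eta$ so as to minimize the operator norm of the matrix they form. This is a convex program. Normalize the results and append them to $U$.

**Lemma 4.4.** *Suppose a $(\theta,\zeta)$-dictionary with $\theta\ge\epsilon$ has $\|U\|^2\le\eta R$, $\|H\|^2\le\eta R\theta^2$ and $\max_{k\in A}\|h_k\|\le\eta^5\theta$. Outside a negligible event, the search gives a $((1-\eta^2)\theta,\sqrt\eta)$-dictionary. Every new label $k$ has $(1-4\eta^2)\theta\le w_k\le\theta$.*

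*Proof.* Fix $u\in\mathcal N$. Put $c_k=\langle u,h_k\rangle/\theta$ and $Q=\{k:|c_k|>\eta^4\}$. Then $Q$ is disjoint from $A$, so on $Q$ we have $c_k=(w_k/\theta)\langle u,q_k\rangle$ with $w_k\le\theta$.

Any $j$ signatures have a Gram matrix of norm at most $1+O(j\zeta)$. Taking $j=\lceil2\eta^{-8}\rceil$ shows that $Q$ cannot have $j$ elements. Hence
$$|Q|\le2\eta^{-8},\qquad\sum_{k\in Q}c_k^2\le1+O(\eta^4).\tag{9}$$

*The value of $F(u)$.* Since $\sum_kc_k^2\le R$, Fact 3.1 gives $\sum_{k\in S_i\setminus Q}c_k^2\lesssim\eta^8$. Fact 3.3 then gives $|\sum_{k\notin Q}c_k\xi_{ik}|\lesssim\eta^4$. Combine this with (4), in which $\tau=\eta^6\theta$. Outside an event that is negligible given the past,
$$\Big|\langle u,y_i-Ux_i\rangle/\theta-\sum_{k\in Q}c_k\xi_{ik}\Big|\le\eta^3.\tag{10}$$
This event depends on $u$. We do not count it as a failure, and use its probability only to compute an expectation.

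Let $\rho_i$ be the $i$-th term of the sum defining $F(u)$, and suppose (10) holds. If $S_i$ misses $Q$, then $\rho_i=0$. If $S_i\cap Q=\{k\}$, then $|\rho_i-c_k^4\xi_{ik}^4|\le8\eta^3|c_k\xi_{ik}|^3$. The event $|S_i\cap Q|\ge2$ has probability at most $p^2|Q|^2\lesssim\beta\eta^{14}$. Both $\rho_i$ and $\sum_Qc_k^4\xi_{ik}^4$ are always $\lesssim1$. By (9) and Lemma 3.4(a),
$$\mathbf E[\rho_i|\mathcal F_{i-1}]=12\beta\Big(\sum_{k\in Q}c_k^4+\tilde O(\eta^3)\Big).$$

Apply Fact 3.1 with $x=\eta^3\beta m$, $\mu=O(\beta m)$ and $B=(6\ell)^4$. The exponent is of order $\beta n/(\eta\ell^4)$, which exceeds $\ln|\mathcal N|+\ell$. So, outside a negligible event, every $u\in\mathcal N$ satisfies
$$\Big|F(u)-\sum_{k\in Q}c_k^4\Big|\le\eta^2/2.$$

*The accepted vectors.* If $k\notin A$ and $w_k>(1-\eta^2)\theta$, then a net point nearest to $\bar q_k$ has $c_k^4\ge1-4\eta^2-O(\zeta)$ and is accepted.

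Conversely, if $u$ is accepted, (9) shows that some $k\notin A$ has $c_k^2\ge1-7\eta^2$. Then $w_k\ge(1-4\eta^2)\theta$, and $u$ is within $4\eta$ of $\pm\bar q_k$. Distinct signatures are nearly orthogonal, so Step 2 selects exactly one vector for each topic arising in this way. We label it by that topic.

*The new dictionary.* The vectors $\pm\bar q_k$ are feasible in Step 3. They are normalized columns of $H$, and those columns have norm at least $\theta/2$. Their matrix thus has norm at most $2\sqrt{\eta R}$. The appended matrix therefore has norm $O(\sqrt{\eta R})$, and its columns are within $O(\eta)$ of the $\pm\bar q_k$.

Each new label has $|\lambda_k|\le2\theta$ and new residual $\|h_k\|=O(\eta\theta)$. This gives Conditions 1 and 2 at level $(1-\eta^2)\theta$. For an old label $j$ and a new label $k$, the old Condition 3 gives $|\langle u_j,\bar q_k\rangle|\le2\zeta$. Together with the near-orthogonality of signatures and the bounds on the residuals, this makes every inner product in Condition 3 of size $O(\eta)$ or $O(\eta\theta)$, as required. ∎

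#### 4.1.4 The procedure

1. Compute $\hat M$. Start with the empty list and $\theta=1$.
2. While $\theta\ge\epsilon$:
   - refresh with $\kappa=\sqrt\eta$, then refresh with $\kappa=\zeta$;
   - search with $\kappa=\zeta$, and give each new vector the weight estimate $\hat w=\theta$;
   - replace $\theta$ by $(1-\eta^2)\theta$.
3. Return the length $\hat K$ of the list.

*Proof of Theorem 1.1, count and proportions.* There are $O(\ell\eta^{-2})$ rounds, each using $2dn+m$ pairs. In total $\tilde O(\eta V)$ pairs are used, which is within the range of Lemma 3.4.

By Lemma 4.3, the two refreshes give a $(\theta,\zeta)$-dictionary with $\max_A\|h_k\|\lesssim\eta^6\theta$. Lemma 4.4 then applies and supplies the dictionary for the next round. The final level is below $\epsilon$, so Condition 1 shows that every $\epsilon$-relevant topic is a label. Each label entered at some level $\theta\ge\epsilon$ with $(1-4\eta^2)\theta\le w_k\le\theta$. This proves the claims about $\hat K$ and $\hat w_k$. ∎

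The only step that is not polynomial in $V$ and $N$ is the enumeration of $\mathcal N$, which has at most $e^{\beta_0}$ elements.

### 4.2 Learnability of the topics

*Proof of Theorem 1.1, topics.* Refresh the final dictionary once, and decode all remaining pairs $i\le(1-\eta)V/2-1$ with $\kappa=\zeta$. For a label $k$ and a sign $\varsigma$, put mass $(\varsigma x_{ik})_+$ on word $2i$ and $(\varsigma x_{ik})_-$ on word $2i-1$. Normalize to a probability vector.

Outside a negligible event,
$$\sum_v\min\{\phi_k(v),\phi_k(v+j)\}\lesssim\beta+1/\beta_0\qquad(j=1,2).\tag{11}$$
Indeed, the pairs $(v,v+j)$ split into two families of disjoint pairs. By Fact 3.1, only $\tilde O(\beta^2V+1)$ of them have both Gamma variables above $e^{-\ell}$. Each of these contributes $\tilde O(1/\beta_0)$, and the others together contribute $O(Ve^{-\ell})$.

Suppose $\varsigma=\operatorname{sign}\lambda_k$, and divide the unnormalized vector by $|\lambda_k|\beta_0$. It differs from $\phi_k$ in three ways:

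- The undecoded words carry mass $\tilde O(\eta)$.
- Decoding errors affect $O(pV)$ pairs, by Fact 3.1. Each has $|e_{ik}/\lambda_k|\lesssim\eta^6$, so together they contribute $\tilde O(\eta^6)$.
- A contrast loses the smaller of its two entries, which is controlled by (11). Truncation loses at most $Ve^{-\ell}$ more.

The normalized vector is therefore within $\tilde O(\eta)\le1/\Lambda$ of $\phi_k$ in $\ell_1$.

To determine the sign, repeat this last decoding with the same dictionary and the shifted pairs $(2i,2i+1)$. The same analysis applies, and a union bound covers both runs. With the correct sign, the two estimates are within $\tilde O(\eta)$ of each other. With the wrong sign, each moves the mass of a word to its partner. At word $v$ they then approximate $\phi_k(v-1)$ and $\phi_k(v+1)$ in some order. By (11) their distance is $2-\tilde O(\eta)$. We keep the sign with the smaller distance. ∎

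### 4.3 The limit of topic number estimation

Theorem 1.2 also rests on a least singular value. With enough topics, small movements of the topics move $M$ in every possible direction. Integration by parts, as in Malliavin calculus (see Nourdin & Poly, 2013), turns this into a total variation bound.

*Proof of Theorem 1.2.* Consider the mean-zero polynomials of degree at most $L$ on the simplex, under $\mathrm{Dir}(\beta,\dots,\beta)$. Let $\mathbf f=(f_1,\dots,f_D)$ be an orthonormal basis, so $D\le V^L$. Put
$$X=\sum_{k\le K}\mathbf f(\phi_k),\qquad Y=K\mathbf f(\phi_{K+1})-X.$$
In the two models, $M$ is the same affine function of $X$ and of $X+\epsilon Y$, respectively. By Fact 2.1 it suffices to compare the laws of these two vectors.

We use the Wright–Fisher operators
$$\Gamma(f,g)=\sum_{u,v}\phi(u)\big(\mathbf 1_{u=v}-\phi(v)\big)\partial_uf\,\partial_vg,$$
$$\mathcal Lf=\sum_{u,v}\phi(u)\big(\mathbf 1_{u=v}-\phi(v)\big)\partial_u\partial_vf+\sum_v(\beta-\beta_0\phi(v))\partial_vf.$$
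They satisfy $\mathbf E\Gamma(f,g)=-\mathbf Ef\mathcal Lg$ for smooth $f,g$. On polynomials of degree $j$, the operator $-\mathcal L$ multiplies the leading part by $j(j-1+\beta_0)$. Since it is symmetric, the matrix $\Gamma(\mathbf f)=(\Gamma(f_a,f_b))_{a,b}$ obeys
$$\beta_0I\preceq\mathbf E\Gamma(\mathbf f)\preceq L(L+\beta_0)I.\tag{12}$$

*A pointwise bound.* On the simplex, any polynomial of degree at most $L$ can be written $f(\phi)=\langle T,\phi^{\otimes L}\rangle$ with $T$ a symmetric tensor. The monic Laguerre polynomial of degree $j$ has squared norm $j!(\beta)_j\ge\beta^j$ under $\mathrm{Gamma}(\beta,1)$. Expand $\langle T,\gamma^{\otimes L}\rangle$ in products of these polynomials and keep the terms of total degree $L$. This gives
$$(\beta_0)_{2L}\,\mathbf Ef^2=\mathbf E\langle T,\gamma^{\otimes L}\rangle^2\ge\beta^L\|T\|_F^2.\tag{13}$$
Also, since $\|\phi\|^2\le\|\phi\|_\infty$,
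$$\Gamma(f,f)\le\|\phi\|_\infty\sum_v(\partial_vf)^2\le L^2\|\phi\|_\infty^L\|T\|_F^2.$$
Hence $\|\Gamma(\mathbf f)(\phi)\|=O((V\beta_0\|\phi\|_\infty)^L)$, which is always $O(V^{2L})$.

*The least eigenvalue.* Truncate $\Gamma(\mathbf f)$ to the event $\beta_0\|\phi\|_\infty\le C'\ln V$. For a large constant $C'$, (1) and (12) show that the truncated matrix has mean at least $\beta_0I/2$. Its norm is $O((V\ln V)^L)$. Let $\Sigma=\sum_{k\le K}\Gamma(\mathbf f)(\phi_k)$. Fact 3.1, applied to the truncated terms, and the assumption on $K$ give
$$\Sigma\succeq(K\beta_0/4)I\succeq DI$$
except with probability $1/(2V)$.

*Integration by parts.* Fix a smooth $\vartheta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put
$$W=\vartheta(\operatorname{tr}\Sigma^{-1}),\qquad Z=W\Sigma^{-1}Y,$$
both set to zero where $\Sigma$ is singular. These functions are smooth, and $\mathbf P(W\ne1)\le1/(2V)$.

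From now on $\Gamma$ and $\mathcal L$ denote the sums of the above operators over $\phi_1,\dots,\phi_K$. Let $g:\mathbf R^D\to[0,1]$ be smooth, and write $g_t=g(X+tY)$. The chain rule gives $\Gamma(g_t,X_a)=(1-t)\sum_b\Sigma_{ab}\,\partial_bg(X+tY)$. Therefore
$$\frac d{dt}\mathbf E[Wg_t]=\frac1{1-t}\sum_a\mathbf E[Z_a\Gamma(g_t,X_a)]=-\frac1{1-t}\,\mathbf E\Big[g_t\sum_a\big(Z_a\mathcal LX_a+\Gamma(Z_a,X_a)\big)\Big].$$

By (13), the $f_a$ and their derivatives are bounded by $V^{O(1)}$ on the simplex. On the support of $W$ we have $\|\Sigma^{-1}\|\le2$. So for $t\le1/2$ the derivative above is at most $(KV)^c$ in absolute value, with $c$ depending only on $L$. It follows that
$$|\mathbf Eg(X+\epsilon Y)-\mathbf Eg(X)|\le\frac1{2V}+\epsilon(KV)^c\le\frac1V.$$
Taking the supremum over $g$ completes the proof. ∎

## 5 Conclusions and Further Work

Documents of $L$ words can count about $V^L/\beta_0$ random Dirichlet topics at inverse-polynomial resolution, and no more. The quantity is the number of moments divided by the effective support of a topic. Neither the rank of the second moment nor the number of parameters is the true limit.

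Several questions remain. Theorem 1.1 does not cover $\beta_0$ within a polylogarithmic factor of $1$ or of $V$. Its logarithmic powers are large, and we do not claim that its sample size is optimal. The search takes time up to $e^{\beta_0}$, so the procedure establishes a statistical limit and is not offered as a practical method. Finally, Theorem 1.2 hides one light topic. We do not know whether counting also becomes impossible near $V^L/\beta_0$ when all proportions are equal.

## References

- Anandkumar, A., Foster, D., Hsu, D., Kakade, S., and Liu, Y.-K. A spectral algorithm for latent Dirichlet allocation. arXiv:1204.6703, 2012.
- Anandkumar, A., Hsu, D., Janzamin, M., and Kakade, S. When are overcomplete topic models identifiable? arXiv:1308.2853, 2013.
- Arora, S., Ge, R., Ma, T., and Moitra, A. Simple, efficient, and neural algorithms for sparse coding. *COLT*, 2015.
- Barak, B., Kelner, J., and Steurer, D. Dictionary learning and tensor decomposition via the sum-of-squares method. *STOC*, 2015.
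- Behrisch, M. and Taraz, A. Efficiently covering complex networks with cliques of similar vertices. *Theoret. Comput. Sci.*, 355, 2006.
- Bhaskara, A., Charikar, M., Moitra, A., and Vijayaraghavan, A. Smoothed analysis of tensor decompositions. *STOC*, 2014.
- Bhaskara, A., Chen, A., Perreault, A., and Vijayaraghavan, A. Smoothed analysis in unsupervised learning via decoupling. *FOCS*, 2019.
- Bing, X., Bunea, F., and Wegkamp, M. A fast algorithm with minimax optimal guarantees for topic models with an unknown number of topics. arXiv:1805.06837, 2018.
- Blei, D., Ng, A., and Jordan, M. Latent Dirichlet allocation. *JMLR*, 3, 2003.
- Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.
- Cheng, D., He, X., and Liu, Y. Model selection for topic models via spectral decomposition. *AISTATS*, 2015.
- Do, D., Chakraborty, S., Terhorst, J., and Nguyen, X. Dirichlet moment tensors and the correspondence between admixture and mixture of product models. arXiv:2509.25441, 2025.
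- Ge, R. and Ma, T. Decomposing overcomplete 3rd order tensors using sum-of-squares algorithms. arXiv:1504.05287, 2015.
- Gross, D. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inform. Theory*, 57, 2011.
- Gutiérrez, E. D. Fast, guaranteed spectral model selection for topic models. arXiv:1312.2646, 2013.
- Maleki, A. Coherence analysis of iterative thresholding algorithms. *Allerton*, 2009.
- Nourdin, I. and Poly, G. Convergence in total variation on Wiener chaos. *Stochastic Process. Appl.*, 123, 2013.
- Teh, Y. W., Jordan, M., Beal, M., and Blei, D. Hierarchical Dirichlet processes. *JASA*, 101, 2006.
- *Tensor decomposition beyond the spectral threshold.* arXiv:2612.07768, 2026.
- Tropp, J. Norms of random submatrices and sparse approximation. *C. R. Math. Acad. Sci. Paris*, 346, 2008.
- Tropp, J. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 16, 2011.
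- Wein, A. Average-case complexity of tensor decomposition for low-degree polynomials. *STOC*, 2023.
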